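\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\GG}{\mathbb G}
\newcommand{\YY}{\mathbb Y}
\newcommand{\HH}{\mathbb H}
\newcommand{\LL}{\mathbb L}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cY}{\mathcal Y}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sD}{\mathsf D}
\newcommand{\sH}{\mathsf H}
\newcommand{\sL}{\mathsf L}
\newcommand{\sV}{\mathsf V}
\newcommand{\ua}{\underline a}
\newcommand{\ub}{\underline b}
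\newcommand{\ep}{\mathrm e}
\newcommand{\diff}{\mathrm d}
\newcommand{\dt}{\,\diff t}
\newcommand{\ds}{\,\diff s}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Broker-Trader Nash Equilibria for Small Horizon or Small Impact:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks
\begin{document}
\maketitle

\begin{abstract}
We revisit the multi-asset game of Wu and Jaimungal between an informed trader and a broker who observes only prices. Their main theorem states that the game has exactly one Nash equilibrium when an explicit constant $C(T)$ is less than one. We give a short proof that treats the two criteria as quadratic functionals on Hilbert spaces. It rests on one energy identity for the price impact and a Neumann series, and it uses no conditional expectations. The proof works under a weaker smallness condition, which holds on any given horizon if the impact is small enough, and it dispenses with two structural assumptions of the model. Under either this condition or those assumptions, we also recover the characterization of equilibria by forward-backward stochastic differential equations (FBSDEs). An example shows that existence and uniqueness can both fail without smallness. Finally, we show that the expansion of the equilibrium in the strength of the impact converges when that strength is small.
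\end{abstract}

\section{Introduction}

This article concerns the game introduced by Wu and Jaimungal \cite{WJ}. An informed trader, who knows the drift of several assets, trades them with a broker. The broker sees only prices and manages the resulting position on a lit exchange, where orders have a transient impact. Each agent maximizes expected wealth less inventory penalties. The main theorem of \cite{WJ}, Theorem 4.1 there, gives a unique Nash equilibrium whenever the horizon $T$ satisfies $C(T)<1$, with $C(T)$ as in \eqref{ct} below.

The proof in \cite{WJ}, which is the only one we know of, has five stages. It shows that both criteria are concave, using a simultaneous diagonalization and a pseudoinverse for the broker. It then computes both G\^ateaux derivatives, constructs progressively measurable conditional expectations, and uses them to write down the optimality conditions. Last, it estimates a fixed point map acting on five processes.

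We reach the same conclusion without making the optimality conditions explicit. Each best response is an affine map between Hilbert spaces, and only the norm of its linear part matters. Three observations bound these norms. First, partial information enters only through an orthogonal projection, which has norm at most one. Second, an agent's own penalties form a nonnegative operator, so it can be inverted together with the transaction cost at no loss. Third, the decay of the impact never increases the $L^2$ norm of the drift that the broker's orders create. The resulting proof consists of Lemmas \ref{bounds} and \ref{criteria}, Proposition \ref{linear} and Theorem \ref{neexist}. It needs no separate study of concavity, and hence neither of the two assumptions \eqref{structural} on which that study rests. Its hypothesis is implied by $C(T)<1$ and involves neither the decay rate nor the trader's penalties.

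The abstract mechanism is classical. Treating an information constraint as a closed subspace of a Hilbert space goes back to Radner's work on teams \cite{Radner}. Ba\c{s}ar \cite{Basar75,Basar78} obtains unique equilibria of quadratic games with differing information by contraction, and Li and Ba\c{s}ar \cite{LiBasar} study contractive best responses in more general convex games. In optimal trading, Abi Jaber, Neuman and Vo\ss{} \cite{ANV} eliminate the state variables and write the criteria as quadratic functionals of the controls, for agents who share one filtration. What we add is the reduction of the game in \cite{WJ} to this form, with bounds good enough to cover the whole range $C(T)<1$.

Closest to \cite{WJ} is the single-asset, full information model of Cartea, Jaimungal and S\'anchez-Betancourt \cite{CJS}. From these two papers we take the integration by parts in Lemma \ref{criteria}. The idea of letting the broker's transaction cost absorb an impact term also appears in \cite{CJS}. For a different trading game with asymmetric information, Evangelista and Thamsten \cite{ET} prove existence and uniqueness under a weak interaction condition, by a continuation method for FBSDEs.

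Section \ref{setup} recalls the model and proves the basic estimate. Section \ref{pc} reduces the game to two linear equations. Section \ref{ne} proves the main theorem, then derives the FBSDE characterization \cite[Theorem 4.2]{WJ} and gives the counterexample. Section \ref{pert} recovers the expansion \cite[Theorem 5.2]{WJ} as a convergent series. No result of \cite{WJ} is used in the proofs.

\section{The Broker-Trader Setting}\label{setup}

We keep the model and the notation of \cite{WJ}. Let $T\in(0,\infty)$, and let $(\Omega,\F,\PP)$ be a complete probability space with a filtration $\FF=(\F_t)_{t\in[0,T]}$ satisfying the usual conditions. Write $\LL^2$ for the Hilbert space of square-integrable, jointly measurable, $\RR^K$-valued processes, with
\[
\ip{u}{v}=\EE\int_0^Tu_t^\top v_t\dt,\qquad \norm{u}^2=\ip{u}{u}.
\]
For a filtration $\YY$, the $\YY$-progressively measurable processes form a closed subspace $\HH^2_\YY$, and $\Pi_\YY$ is the orthogonal projection onto it. Matrices and operators carry the operator norm, and random variables are regarded as processes constant in time.

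\medskip
\noindent\textbf{Parameters:} All parameters are constant symmetric $K\times K$ matrices. The transaction costs $a,b$ are positive definite, with least eigenvalues $\ua=\norm{a^{-1}}^{-1}$ and $\ub=\norm{b^{-1}}^{-1}$. The impact $h$, its decay rate $p$, and the penalties $\phi,\psi,r^B,r^I$ are positive semi-definite. In \cite{WJ} it is also assumed throughout that
\begin{equation}\label{structural}
ph=hp\qquad\text{and}\qquad 2\phi-h\ \text{ is positive semi-definite}.
\end{equation}
We impose \eqref{structural} only where we say so.

\medskip
\noindent\textbf{Prices and information:} The unimpacted price follows $\diff z_t=\alpha_t\dt+\sigma_t\,\diff W_t$. Here $z_0\in L^2(\F_0)$, $\alpha\in\HH^2_\FF$, $W$ is a multidimensional $\FF$-Brownian motion, and $\sigma$ is bounded and $\FF$-progressively measurable. The broker's filtration $\GG=(\G_t)_{t\in[0,T]}$ is the usual augmentation of the one generated by $z$. The broker chooses a trading rate $\nu\in\HH^2_\GG\subseteq\HH^2_\FF$, and the trader chooses $\eta\in\HH^2_\FF$. The midprice is $S=z+Y$, where
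\[
\dot Y_t=h\nu_t-pY_t,\qquad Y_0=y\in L^2(\G_0).
\]

\noindent\textbf{Inventories and cash:} From initial values $q^B,q^I,x^B,x^I\in L^2(\F_0)$, these evolve by
\begin{align*}
\dot Q^B_t&=\nu_t-\eta_t,&\dot X^B_t&=-(S_t+a\nu_t)^\top\nu_t+(S_t+b\eta_t)^\top\eta_t,\\
\dot Q^I_t&=\eta_t,&\dot X^I_t&=-(S_t+b\eta_t)^\top\eta_t.
\end{align*}
To express the states through the controls, put $\beta_t=\alpha_t-p\,\ep^{-tp}y$ and
\[
(\sV u)_t=\int_0^tu_s\ds,\qquad(\sD u)_t=hu_t-p\int_0^t\ep^{(s-t)p}hu_s\ds.
\]
Both operators preserve progressive measurability, and
\begin{equation}\label{states}
Q^B=q^B+\sV\nu-\sV\eta,\qquad Q^I=q^I+\sV\eta,\qquad\alpha+\dot Y=\beta+\sD\nu.
\end{equation}
The point of the next lemma is that the bound on $\sD$ does not depend on $p$.

\begin{lem}\label{bounds}
For $u\in\HH^2_\FF$ and $t\in[0,T]$,
\[
\EE|(\sV u)_t|^2\le t\norm{u}^2,\qquad\norm{\sV u}\le\tfrac{T}{\sqrt2}\norm{u},\qquad\norm{\sD u}\le\norm{h}\,\norm{u}.
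\]
\end{lem}
\begin{proof}
The first bound is the Cauchy--Schwarz inequality, and integrating it in $t$ gives the second. For the third, let $U_t=\int_0^t\ep^{(s-t)p}hu_s\ds$. Then $\sD u=\dot U$ and $hu=\dot U+pU$, so
\[
\int_0^T|hu_t|^2\dt=\int_0^T\big(|\dot U_t|^2+|pU_t|^2\big)\dt+U_T^\top pU_T\ge\int_0^T|\dot U_t|^2\dt.
\]
Now take expectations.
\end{proof}

\noindent\textbf{Performance criteria:} On processes of the form $q+\sV u$, with $q\in L^2(\F_0)$ and $u\in\HH^2_\FF$, the penalties define the symmetric nonnegative bilinear forms
\[
[Q,Q']_B=\EE\big[Q_T^\top\phi\,Q'_T\big]+\ip{Q}{r^BQ'},\qquad
[Q,Q']_I=\EE\big[Q_T^\top\psi\,Q'_T\big]+\ip{Q}{r^IQ'}.
\]
Agent $i\in\{B,I\}$ maximizes
\[
J^i(\nu,\eta)=\EE\big[X^i_T+S_T^\top Q^i_T\big]-[Q^i,Q^i]_i.
\]

\begin{lem}\label{criteria}
Both criteria are finite on $\HH^2_\GG\times\HH^2_\FF$. With $c^i=\EE[x^i+S_0^\top q^i]$,
\begin{align*}
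J^B(\nu,\eta)&=c^B+\ip{b\eta}{\eta}-\ip{a\nu}{\nu}+\ip{Q^B}{\alpha+\dot Y}-[Q^B,Q^B]_B,\\
J^I(\nu,\eta)&=c^I-\ip{b\eta}{\eta}+\ip{Q^I}{\alpha+\dot Y}-[Q^I,Q^I]_I.
\end{align*}
\end{lem}
\begin{proof}
The inventories are continuous and of finite variation, so the product rule gives
\begin{align*}
\diff(X^B+S^\top Q^B)&=(\eta^\top b\eta-\nu^\top a\nu)\dt+(Q^B)^\top\diff S,\\
\diff(X^I+S^\top Q^I)&=-\eta^\top b\eta\dt+(Q^I)^\top\diff S,
\end{align*}
where $\diff S=(\alpha+\dot Y)\dt+\sigma\,\diff W$. By \eqref{states} and Lemma \ref{bounds}, $Q^i$ and $\dot Y$ lie in $\HH^2_\FF$, and $Q^i_T$ is square-integrable. Hence every term is integrable. Since $\sigma$ is bounded, the stochastic integrals have mean zero.
\end{proof}

\begin{dfn}
A \emph{Nash equilibrium} is a pair $(\nu,\eta)\in\HH^2_\GG\times\HH^2_\FF$ such that $J^B(\nu',\eta)\le J^B(\nu,\eta)$ for all $\nu'\in\HH^2_\GG$ and $J^I(\nu,\eta')\le J^I(\nu,\eta)$ for all $\eta'\in\HH^2_\FF$.
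\end{dfn}

\section{Quadratic structure of the performance criteria}\label{pc}

In this section we turn the definition of equilibrium into two linear equations. By Lemma \ref{bounds} and the Riesz representation theorem, the formulas
\[
\ip{\sH u}{v}=\ip{\sD u}{\sV v},\qquad\ip{\Phi u}{v}=[\sV u,\sV v]_B,\qquad\ip{\Psi u}{v}=[\sV u,\sV v]_I
\]
define bounded operators on $\HH^2_\FF$. The operators $\Phi$ and $\Psi$ are self-adjoint and nonnegative, and
\begin{equation}\label{lambdarho}
\norm{\sH}\le\lambda\coloneqq\tfrac{T}{\sqrt2}\norm{h},\qquad
\norm{\Phi}\le\rho\coloneqq T\norm{\phi}+\tfrac{T^2}{2}\norm{r^B}.
\end{equation}
Define self-adjoint operators $\sA$ on $\HH^2_\GG$ and $\sB$ on $\HH^2_\FF$, and an operator $\Gamma:\HH^2_\FF\to\HH^2_\GG$, by
\[
\sA=\Pi_\GG\big(a+\Phi-\tfrac12(\sH+\sH^*)\big),\qquad\sB=b+\Psi,\qquad\Gamma=\Pi_\GG(2\Phi-\sH^*).
\]
Then
\begin{equation}\label{opbounds}
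\sA\ge\ua-\lambda,\qquad\sB\ge\ub,\qquad\norm{\Gamma}\le2\rho+\lambda,
\end{equation}
where the first two inequalities are meant for the quadratic forms.

\begin{prp}\label{linear}
There are $f\in\HH^2_\GG$ and $g\in\HH^2_\FF$ such that, if $\sA\ge0$, the Nash equilibria are exactly the solutions $(\nu,\eta)\in\HH^2_\GG\times\HH^2_\FF$ of
\begin{equation}\label{system}
2\sA\nu=f+\Gamma\eta,\qquad2\sB\eta=g+\sH\nu.
\end{equation}
\end{prp}
\begin{proof}
Insert \eqref{states} into Lemma \ref{criteria} and expand. This gives
\begin{align*}
J^B(\nu,\eta)&=J^B(0,\eta)+\ip{f+\Gamma\eta}{\nu}-\ip{\sA\nu}{\nu},\\
J^I(\nu,\eta)&=J^I(\nu,0)+\ip{g+\sH\nu}{\eta}-\ip{\sB\eta}{\eta},
\end{align*}
where $f\in\HH^2_\GG$ and $g\in\HH^2_\FF$ represent the bounded linear functionals
\begin{equation}\label{fg}
\ip{f}{\nu}=\ip{\sV\nu}{\beta}+\ip{q^B}{\sD\nu}-2[q^B,\sV\nu]_B,\qquad
\ip{g}{\eta}=\ip{\sV\eta}{\beta}-2[q^I,\sV\eta]_I.
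\end{equation}
Put $w=f+\Gamma\eta-2\sA\nu$. For $\zeta\in\HH^2_\GG$,
\begin{equation}\label{increment}
J^B(\nu+\zeta,\eta)-J^B(\nu,\eta)=\ip{w}{\zeta}-\ip{\sA\zeta}{\zeta}.
\end{equation}
If $w=0$, this is never positive. If $w\ne0$, it is positive when $\zeta$ is a small positive multiple of $w$. Thus $\nu$ is a best response exactly when $w=0$. The same argument applies to the trader, since $\sB\ge0$.
\end{proof}

\section{Nash Equilibria}\label{ne}

We can now prove the main theorem. Its second assertion is \cite[Theorem 4.1]{WJ}, here without the assumptions \eqref{structural}.

\begin{thm}\label{neexist}
Let $\lambda$ and $\rho$ be as in \eqref{lambdarho}. The game has exactly one Nash equilibrium if
\begin{equation}\label{small}
\lambda\,(2\rho+\lambda)<4\,\ub\,(\ua-\lambda).
\end{equation}
In particular, it has exactly one Nash equilibrium if $C(T)<1$, where
\begin{equation}\label{ct}
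C(T)\coloneqq T^2\max\left\{
\begin{array}{c}
\norm{a^{-1}}^2(2\norm{\phi}+\norm{h})^2+\tfrac12(\norm{b^{-1}}^2+1)\norm{h}^2+1,\\[0.2em]
\norm{a^{-1}}^2(2\norm{\phi}+2\norm{h})^2+4\norm{b^{-1}}^2\norm{\psi}^2+\tfrac32,\\[0.2em]
\tfrac12\norm{p}^2(\norm{a^{-1}}^2+\norm{b^{-1}}^2),\\[0.2em]
\tfrac12\norm{a^{-1}}^2(\norm{h}\norm{p}+2\norm{r^B})^2,\\[0.2em]
2\norm{b^{-1}}^2\norm{r^I}^2
\end{array}\right\}.
\end{equation}
\end{thm}
\begin{proof}
Condition \eqref{small} forces $\lambda<\ua$. By \eqref{opbounds}, the self-adjoint operators $\sA$ and $\sB$ are therefore positive and invertible, with $\norm{\sA^{-1}}\le(\ua-\lambda)^{-1}$ and $\norm{\sB^{-1}}\le\ub^{-1}$. By Proposition \ref{linear}, $(\nu,\eta)$ is an equilibrium if and only if $\eta=\frac12\sB^{-1}(g+\sH\nu)$ and
\[
\big(\mathrm{Id}-\tfrac14\sA^{-1}\Gamma\sB^{-1}\sH\big)\nu=\tfrac12\sA^{-1}\big(f+\tfrac12\Gamma\sB^{-1}g\big).
\]
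The operator on the left is inverted on $\HH^2_\GG$ by its Neumann series, because
\[
\big\Vert\tfrac14\sA^{-1}\Gamma\sB^{-1}\sH\big\Vert\le\frac{\lambda\,(2\rho+\lambda)}{4\,\ub\,(\ua-\lambda)}<1.
\]
This proves the first assertion.

Now let $C(T)<1$. The first entry of \eqref{ct} gives $T<1$ and $\lambda<\ub$. The second gives $2T(\norm{\phi}+\norm{h})<\ua$, and the fourth gives $T\norm{r^B}<\ua$. Hence
\[
2\rho+5\lambda\le4T(\norm{\phi}+\norm{h})+T\norm{r^B}<3\ua,
\]
so $2\rho+\lambda<4(\ua-\lambda)$. Together with $0\le\lambda<\ub$, this yields \eqref{small}.
\end{proof}

The condition $C(T)<1$ requires $T<\sqrt{2/3}$ whatever the parameters. By contrast, \eqref{small} holds on any given horizon once $\norm{h}$ is small enough, and it places no restriction on $p$, $\psi$ or $r^I$.

The proof of the main theorem is now complete. We next show that the FBSDE characterization of \cite{WJ} also follows quickly from \eqref{system}. That result allows any horizon, so we first check that \eqref{structural} makes $\sA$ positive without smallness. The computation rearranges the one in \cite[Proposition 3.2]{WJ} so that $h$ need not be inverted.

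\begin{lem}\label{positive}
Under \eqref{structural}, $\sA\ge\ua$ for every $T$.
\end{lem}
\begin{proof}
For $u\in\HH^2_\GG$, let $Q=\sV u$, $U_t=\int_0^t\ep^{(s-t)p}u_s\ds$ and $\Delta=Q-U$. Then $\dot\Delta=pU$, so
\[
\frac{\diff}{\diff t}\big(Q^\top hQ-\Delta^\top h\Delta\big)=2Q^\top h\dot U+2U^\top hp\,U.
\]
Since $h$ and $p$ commute, $h\dot U=\sD u$, and $hp=p^{1/2}hp^{1/2}$ is positive semi-definite. Integration gives $\ip{\sH u}{u}\le\frac12\EE[Q_T^\top hQ_T]\le\EE[Q_T^\top\phi\,Q_T]\le\ip{\Phi u}{u}$.
\end{proof}

We also need the standard description of $\Pi_\YY$ by conditional expectations (compare \cite[Lemma 3.7]{WJ}). Martingales are taken c\`adl\`ag. As elements of $\LL^2$ are equivalence classes, a backward equation $\diff x_t=-\gamma_t\dt+\diff M_t$, $x_T=\xi$, means that $x_t=\xi+\int_t^T\gamma_s\ds-(M_T-M_t)$ a.s.\ for a.e.\ $t$.

\begin{lem}\label{projection}
Let $\YY=(\cY_t)_{t\in[0,T]}$ be $\FF$ or $\GG$.
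\begin{enumerate}
\item[(i)] For $u\in\LL^2$, we have $(\Pi_\YY u)_t=\EE[u_t|\cY_t]$ a.s.\ for a.e.\ $t$.
\item[(ii)] Let $u_t=\xi+\int_t^T\gamma_s\ds$, with $\xi\in L^2(\F)$ and $\gamma\in\LL^2$. A process $x\in\HH^2_\YY$ equals $\Pi_\YY u$ if and only if, for some $\YY$-martingale $M\in\HH^2_\YY$,
\[
\diff x_t=-(\Pi_\YY\gamma)_t\dt+\diff M_t,\qquad x_T=\EE[\xi|\cY_T].
\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $u_t=k(t)\chi$, with $k$ a bounded Borel function and $\chi\in L^2(\F)$. The process $k(t)\EE[\chi|\cY_t]$ lies in $\HH^2_\YY$, and its difference from $u$ is orthogonal to $\HH^2_\YY$ by Fubini's theorem. So the claim holds for such products, whose span is dense in $\LL^2$. It passes to limits, because convergence in $\LL^2$ implies, along a subsequence, convergence in $L^2(\F)$ for a.e.\ $t$.

(ii) Write $\bar\xi=\EE[\xi|\cY_T]$ and $\bar\gamma=\Pi_\YY\gamma$. By (i) and the tower property,
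\[
(\Pi_\YY u)_t=\EE\Big[\bar\xi+\int_t^T\bar\gamma_s\ds\,\Big|\,\cY_t\Big].
\]
This process solves the equation with $M_t=\EE[\bar\xi+\int_0^T\bar\gamma_s\ds\,|\,\cY_t]$. Conversely, conditioning the equation on $\cY_t$ shows that every solution is given by the same formula.
\end{proof}

Under \eqref{structural}, the next result is \cite[Theorem 4.2]{WJ}.

\begin{thm}\label{nefbsde}
Assume \eqref{structural} or \eqref{small}, and let $\hat\alpha=\Pi_\GG\alpha$. Given $(\nu,\eta)\in\HH^2_\GG\times\HH^2_\FF$, let $Q^B,Q^I,Y$ solve the forward equations of Section \ref{setup}. Then $(\nu,\eta)$ is a Nash equilibrium if and only if there are processes $Z,\hat\eta,\hat Q^B,\hat Q^I\in\HH^2_\GG$, $\GG$-martingales $M^B,N^B,O^B,P^B,R^B\in\HH^2_\GG$, and an $\FF$-martingale $M^I\in\HH^2_\FF$ such that
\begin{subequations}\label{fbsde}
\begin{align}
\diff\nu_t&=-\tfrac12a^{-1}\big[\big(\hat\alpha_t-(2r^B+hp)\hat Q^B_t-pY_t+h(\hat\eta_t+pZ_t)\big)\dt+\diff M^B_t\big],\label{fb1}\\
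\diff\eta_t&=-\tfrac12b^{-1}\big[(\alpha_t-2r^IQ^I_t+h\nu_t-pY_t)\dt+\diff M^I_t\big],\label{fb2}\\
\diff Z_t&=p(Z_t-\hat Q^B_t)\dt+\diff N^B_t,\label{fb3}\\
\diff\hat\eta_t&=-\tfrac12b^{-1}\big[(\hat\alpha_t-2r^I\hat Q^I_t+h\nu_t-pY_t)\dt+\diff O^B_t\big],\label{fb4}\\
\diff\hat Q^B_t&=(\nu_t-\hat\eta_t)\dt+\diff P^B_t,\label{fb5}\\
\diff\hat Q^I_t&=\hat\eta_t\dt+\diff R^B_t,\label{fb6}
\end{align}
\end{subequations}
where each equation is taken with its terminal condition:
\begin{align*}
\nu_T&=-\tfrac12a^{-1}(2\phi-h)\hat Q^B_T,&\eta_T&=-b^{-1}\psi Q^I_T,&Z_T&=0,\\
\hat\eta_T&=-b^{-1}\psi\hat Q^I_T,&\hat Q^B_T&=\EE[Q^B_T|\G_T],&\hat Q^I_T&=\EE[Q^I_T|\G_T].
\end{align*}
\end{thm}
\begin{proof}
We first write \eqref{system} in terms of the states, and then apply Lemma \ref{projection}.

\smallskip
\noindent\textbf{The equilibrium equations:} Put $\tilde Z_t=\int_t^T\ep^{(t-s)p}p\,Q^B_s\ds$ and
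\begin{align*}
\Xi^B_t&=-(2\phi-h)Q^B_T-h\tilde Z_t+\int_t^T(\alpha_s+h\eta_s-pY_s-2r^BQ^B_s)\ds,\\
\Xi^I_t&=-2\psi Q^I_T+\int_t^T(\alpha_s+h\nu_s-pY_s-2r^IQ^I_s)\ds.
\end{align*}
By Lemma \ref{criteria}, the part of \eqref{increment} that is linear in $\zeta$ equals
\[
-2\ip{a\nu}{\zeta}+\ip{\sV\zeta}{\alpha+\dot Y}+\ip{Q^B}{\sD\zeta}-2[Q^B,\sV\zeta]_B.
\]
Fubini's theorem gives $\ip{\sV\zeta}{v}=\ip{\zeta}{\int_\cdot^Tv_s\ds}$ for $v\in\LL^2$, and $\ip{Q^B}{\sD\zeta}=\ip{h(Q^B-\tilde Z)}{\zeta}$. Since $Q^B_t=Q^B_T-\int_t^T(\nu_s-\eta_s)\ds$, the linear part is $\ip{\Xi^B-2a\nu}{\zeta}$. Likewise, the part of $J^I(\nu,\eta+\kappa)$ that is linear in $\kappa\in\HH^2_\FF$ is
\[
-2\ip{b\eta}{\kappa}+\ip{\sV\kappa}{\alpha+\dot Y}-2[Q^I,\sV\kappa]_I=\ip{\Xi^I-2b\eta}{\kappa}.
\]
Thus, for every pair $(\nu,\eta)$ and without either hypothesis,
\begin{equation}\label{residual}
f+\Gamma\eta-2\sA\nu=\Pi_\GG\Xi^B-2a\nu,\qquad g+\sH\nu-2\sB\eta=\Pi_\FF\Xi^I-2b\eta.
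\end{equation}
Either hypothesis gives $\sA\ge0$. By Proposition \ref{linear}, the equilibria are then the solutions of
\begin{equation}\label{foc}
2a\nu=\Pi_\GG\Xi^B,\qquad2b\eta=\Pi_\FF\Xi^I.
\end{equation}

\noindent\textbf{The backward equations:} By Lemma \ref{projection}(ii), the second equation of \eqref{foc} is equivalent to \eqref{fb2}. We may therefore assume it in both directions. It implies $2b\,\Pi_\GG\eta=\Pi_\GG\Xi^I$. Note that $\nu,Y\in\HH^2_\GG$ and that
\begin{equation}\label{ztilde}
\tilde Z_t=\int_t^Tp(Q^B_s-\tilde Z_s)\ds.
\end{equation}
Lemma \ref{projection}(ii), applied to $\tilde Z$, $\Xi^I$, $Q^B$ and $Q^I$, now shows that
\begin{equation}\label{hats}
(Z,\hat\eta,\hat Q^B,\hat Q^I)=(\Pi_\GG\tilde Z,\ \Pi_\GG\eta,\ \Pi_\GG Q^B,\ \Pi_\GG Q^I)
\end{equation}
solves \eqref{fb3}--\eqref{fb6}.

These four equations have no other solution. Indeed, the difference $\Delta$ of two solutions has terminal value zero, and its drift is a constant matrix times $\Delta$. Conditioning on $\G_t$ gives $\EE|\Delta_t|\le c\int_t^T\EE|\Delta_s|\ds$ for a constant $c$ and a.e.\ $t$, so $\Delta=0$ by Gronwall's inequality.

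Finally, insert \eqref{ztilde} into $\Xi^B$ and apply Lemma \ref{projection}(ii) once more. Given \eqref{hats}, the first equation of \eqref{foc} is equivalent to \eqref{fb1}.
\end{proof}

Under \eqref{small}, Theorem \ref{neexist} and \eqref{hats} show that the FBSDE system has exactly one solution, up to the initial values of the martingales.

The conclusion of \cite{WJ} raises the question of arbitrary horizons, and suggests that further restrictions may be needed. The following example confirms that they are.

\begin{exm}\label{failure}
Let $K=1$, $a=h=4$, $b=1$, $\phi=6$, $p=\psi=r^B=r^I=0$ and $\alpha=0$, and let $q^B$ be deterministic. Then \eqref{structural} holds. Taking expectations in \eqref{foc}, the means $\bar\nu,\bar\eta$ of an equilibrium satisfy
\[
\bar\nu_t=c+\tfrac12\int_t^T\bar\eta_s\ds,\qquad\bar\eta_t=2\int_t^T\bar\nu_s\ds,\qquad c=-q^B-\int_0^T(\bar\nu_s-\bar\eta_s)\ds.
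\]
The first two equations give $\bar\nu_t=c\cosh(T-t)$ and $\bar\eta_t=2c\sinh(T-t)$. The third becomes
\[
c\,(3+\sinh T-2\cosh T)=-q^B.
\]
The factor in parentheses vanishes at $T=\log(3+\sqrt6)$. On this horizon there is no equilibrium if $q^B\ne0$. If $q^B=0$, the deterministic pair $(\bar\nu,\bar\eta)$ solves \eqref{foc} for every $c\in\RR$, so there are infinitely many.
\end{exm}

\section{Perturbation Analysis}\label{pert}

We now replace the impact $h$ by $\varepsilon h$, with $\varepsilon\ge0$, and keep the symbols $\sH$ and $\lambda$ for their values at $\varepsilon=1$. The operator $\sD$ is linear in $h$. By \eqref{fg}, the pair $(f,g)$ therefore has the form $w_0+\varepsilon w_1$. For $x=(\nu,\eta)$ in the Hilbert space $\HH^2_\GG\times\HH^2_\FF$, the system \eqref{system} reads
\begin{equation}\label{pencil}
(\sL_0-\varepsilon\sL_1)x=w_0+\varepsilon w_1,
\end{equation}
where
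\[
\sL_0=2\begin{pmatrix}\Pi_\GG(a+\Phi)&-\Pi_\GG\Phi\\0&\sB\end{pmatrix},\qquad
\sL_1=\begin{pmatrix}\Pi_\GG(\sH+\sH^*)&-\Pi_\GG\sH^*\\\sH&0\end{pmatrix}.
\]
The operator $\sL_0$ is triangular, with self-adjoint diagonal blocks bounded below by $2\ua$ and $2\ub$. It is thus invertible for every $T$. Matching powers of $\varepsilon$ in \eqref{pencil} determines a unique sequence $x^m=(\nu^m,\eta^m)$:
\begin{equation}\label{recursion}
\sL_0x^0=w_0,\qquad\sL_0x^1=\sL_1x^0+w_1,\qquad\sL_0x^m=\sL_1x^{m-1}\quad(m\ge2).
\end{equation}

\begin{thm}\label{series}
Let $T$ and $K$ be arbitrary, and put $\mu=\norm{\sL_0^{-1}\sL_1}$. Suppose that $\varepsilon\ge0$ satisfies $\varepsilon\lambda\le\ua$ and $\varepsilon\mu<1$. Then the game with impact $\varepsilon h$ has exactly one Nash equilibrium $x(\varepsilon)$, and for every integer $n\ge0$,
\[
\Big\Vert x(\varepsilon)-\sum_{m=0}^n\varepsilon^mx^m\Big\Vert\le\frac{\mu^n\norm{x^1}}{1-\varepsilon\mu}\,\varepsilon^{n+1}.
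\]
\end{thm}
\begin{proof}
Since $\varepsilon\lambda\le\ua$, \eqref{opbounds} and Proposition \ref{linear} identify the equilibria with the solutions of \eqref{pencil}. Since $\varepsilon\mu<1$, the operator $\sL_0-\varepsilon\sL_1$ is invertible. By \eqref{recursion}, $\norm{x^m}\le\mu^{m-1}\norm{x^1}$ for $m\ge1$. Hence $\sum_m\varepsilon^mx^m$ converges and solves \eqref{pencil}. Summing the geometric tail gives the bound.
\end{proof}

By \eqref{residual}, matching powers in \eqref{pencil} is the same as matching them in \eqref{foc}. For $K=1$ and $h=1$, the latter produces equations (5.1)--(5.4) of \cite{WJ}, which define the coefficients there. Theorems \ref{neexist} and \ref{series} therefore contain \cite[Theorem 5.2]{WJ}, which gives a remainder $o(\varepsilon^n)$ for one asset when $C(T)<1$. We do not rederive the closed forms of the coefficients given in \cite[Lemma 5.1]{WJ}.

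\section{Conclusion}

We wrote the broker-trader game as a pair of linear equations on the two strategy spaces. One energy identity bounds the coupling between them, and a Neumann series gives a unique equilibrium under \eqref{small}, hence whenever $C(T)<1$. The same equations yield the FBSDE characterization under \eqref{structural} or \eqref{small}, and a convergent expansion for small impact.

Example \ref{failure} shows that \eqref{structural} alone guarantees neither existence nor uniqueness. We do not claim that \eqref{small} is sharp, and it remains to describe the parameters for which there is a unique equilibrium on every horizon.

\end{document}
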